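\documentclass[a4paper]{llncs}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}

\newtheorem{mydef}{Definition}
\newtheorem{myteo}{Theorem}
\newtheorem{mypro}{Proposition}
\newtheorem{mycor}{Corollary}
\newtheorem{mylem}{Lemma}
\newtheorem{myexe}{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Short Hamming Embeddings for Approximate Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Any finite metric can be decoded in a long enough Hamming cube. We study how short the cube can be if, for every code, the decoder may return a codeword up to $\alpha$ times farther than the nearest one. For metrics on $n$ points with polynomially bounded aspect ratio, we prove that the worst case length is $n^{(2e+o(1))/\alpha}$, where first $n$ and then $\alpha$ tends to infinity. The same holds for linear embeddings of translation invariant metrics over $\F_2^m$, with $n=2^m$ and no condition on the aspect ratio.

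We also prove that this saving depends on comparing only distances from a common point, as a decoder does. To preserve the order of all distances up to a factor $c\log n$, for a small constant $c>0$, some metrics need dimension at least $n-n^{3/4}$, even in Euclidean space.
\end{abstract}

keywords: Coding Theory; Hypercube Embeddings; Minimum Distance Decoding; Ordinal Embeddings; BCH Codes.

\section{Introduction}

Most of Coding Theory is built on the Hamming metric, while many channels are matched to other metrics\footnote{The matching of metrics to channels goes back to Massey \cite{mass67}. See \cite{fire15} and \cite{qure16} for binary asymmetric channels.}. D'Oliveira and Firer \cite{doli15} proved that, as far as decoding is concerned, the Hamming metric is universal. Every finite metric space can be mapped into a Hamming cube without changing the minimum distance decoder of any code, and the map can be taken linear if the metric is translation invariant over $\F_2^m$.

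The cost of this universality is the length of the cube (see \cite[Section 6]{doli15} and \cite{doli17}). For a space with $n$ points it may have to be of order at least $n$ \cite{chat23}, and in coding $n$ is the number of all possible words. One is thus led to ask for less, namely that the Hamming decoder return, for every code and every received word, a codeword at most $\alpha$ times farther than the nearest one. We call such a map an $\alpha$-decoding embedding.

For maps into Euclidean space this condition was studied by Chatziafratis and Indyk \cite{chat23}, following Alon et al.\ \cite{alon08}\footnote{In their terms, $\alpha$ is the relaxation of an ordinal embedding. In \cite{chat23} the compared distances share an endpoint, as they do in decoding. In \cite{alon08} any two distances are compared.}. They showed that dimension $\Omega(n^{1/(\alpha+1)}/\log n)$ may be needed. In the other direction, the theorems of Bourgain \cite{bour85} and Johnson--Lindenstrauss \cite{john84} give dimension $O(\log n)$ once $\alpha$ is a large multiple of $\log n$. For constant $\alpha$ we know of no published upper bound of order $o(n)$.

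Our main result determines the exponent of the optimal length for large $\alpha$. Let $\sigma$ be the number of dyadic intervals which contain a distance. For every $\varepsilon>0$ and $\alpha\geq\alpha_0(\varepsilon)$, every metric on $n$ points has an $\alpha$-decoding embedding into a Hamming cube of length
\[ O_\varepsilon\big( (\sigma\log\alpha)^2\, n^{(2e+\varepsilon)/\alpha}\log n\big), \]
where $e=2.718\ldots$ For a translation invariant metric over $\F_2^m$ the embedding is linear and $\sigma=O(m\log m)$. Conversely, for every $\alpha\geq 1$ and every large enough $n=2^m$, there is a translation invariant metric, with $\sigma$ bounded in terms of $\alpha$, which needs length at least
\[ n^{2e/(\alpha+9)} , \]
even for nonlinear maps and even in Euclidean space\footnote{In $\ell_\infty$, dimension $O(\alpha n^{2/(\alpha+1)}\log n)$ suffices for odd integers $\alpha$, by a theorem of Matou\v{s}ek \cite{mato96}. So the Hamming metric costs, asymptotically, a factor $e$ in the exponent.}.

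Our second result shows that the decoder's point of view is essential. If any two distances are to be compared, as in \cite{alon08}, then a factor $c\log n$, for a small constant $c>0$, may already require Euclidean dimension $n-n^{3/4}$. For that problem, Bourgain's theorem is therefore optimal up to a constant in all dimensions from a large multiple of $\log n$ to almost $n$.
\newline

The rest of the text is arranged as follows.

Section \ref{sec:def} defines $\alpha$-decoding embeddings and explains what they guarantee.

In Section \ref{sec:ker} we construct a positive semidefinite kernel which ranks the points around every center. This is the tool behind the upper bound.

In Section \ref{sec:emb} we round this kernel to an embedding into the Hamming cube.

In Section \ref{sec:low} we prove the matching lower bound, with a metric built from nested BCH codes.

Section \ref{sec:all} treats maps which preserve the order of all distances.

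\section{Metrics, Decoders and Embeddings} \label{sec:def}

Throughout, $d$ is a metric on a set $X$ with $n\geq 2$ points, and $B(x,r)=\{y\in X: d(x,y)\leq r\}$. Logarithms are natural unless a base is shown. A translation invariant metric over $\F_2^m$ is given by its \emph{weight} $\omega(x)=d(x,0)$. We write $H^N$ for $\F_2^N$ with the Hamming metric.

\begin{mydef}
Let $\alpha\geq 1$. A map $f$ from $(X,d)$ to a metric space $(X',d')$ is an \emph{$\alpha$-decoding embedding} if, for all $x,y,z\in X$,
\[ \alpha\, d(y,x)<d(y,z) \quad\Longrightarrow\quad d'(f(y),f(x))<d'(f(y),f(z)). \]
\end{mydef}

Taking $x=y$ shows that $f$ is injective. The name is justified by the next proposition.

\begin{mypro} \label{pro:dec}
A map $f$ is an $\alpha$-decoding embedding if and only if, for every nonempty code $C\subseteq X$ and every $y\in X$, each
\[ \hat c\in\argmin\{d'(f(y),f(c)):c\in C\} \]
satisfies $d(y,\hat c)\leq\alpha\min\{d(y,c):c\in C\}$.
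\end{mypro}

\begin{proof}
Let $f$ be an $\alpha$-decoding embedding. If $d(y,\hat c)>\alpha d(y,c)$ for some $c\in C$, then $f(c)$ is strictly closer to $f(y)$ than $f(\hat c)$ is, a contradiction.

Conversely, let $\alpha d(y,x)<d(y,z)$ and take $C=\{x,z\}$. Then $z$ cannot be a minimizer, so $d'(f(y),f(x))<d'(f(y),f(z))$. \qed
\end{proof}

For $\alpha=1$ this is the decoding equivalence of \cite{doli15}, except that ties may be broken. For $\alpha>1$ the guarantee refers to the values of $d$, and not only to their order.

\begin{myexe}
If $C$ has minimum distance greater than $(\alpha+1)r$, then decoding $f(y)$ in $f(C)$ corrects every error of size at most $r$. Indeed, all codewords other than the one sent are at distance greater than $\alpha r$ from $y$.

For a channel of the form $\Pr(y|x)=a(y)e^{-d(x,y)}$, with $a(y)>0$, Proposition \ref{pro:dec} reads
\[ \frac{\Pr(y|\hat c)}{\Pr(y|y)}\geq\left(\max_{c\in C}\frac{\Pr(y|c)}{\Pr(y|y)}\right)^{\alpha}. \]
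\end{myexe}

On $\{0,1\}^N$ the Hamming distance is the square of the Euclidean distance. Hence lower bounds for Euclidean space $\R^N$ also hold for $H^N$.

\begin{mydef}
The \emph{aspect ratio} $\Phi$ of $d$ is the quotient of its largest and smallest nonzero values. Its \emph{number of scales} $\sigma$ is the number of integers $i$ such that $[2^i,2^{i+1})$ contains a value of $d$.
\end{mydef}

Clearly $\sigma\leq 2+\log_2\Phi$. Any sublinear bound on the length has to involve some such parameter.

\begin{myexe}
Let $X=\{0,2\alpha,(2\alpha)^2,\ldots,(2\alpha)^{n-1}\}\subseteq\R$. Under an $\alpha$-decoding embedding $f$ into $H^N$, the $n$ distances from $f(0)$ are all different. Thus $N\geq n-1$.
\end{myexe}

\section{Kernels} \label{sec:ker}

The goal of this section is Theorem \ref{teo:kernel}, from which the embedding theorem will follow by rounding.

\begin{mydef}
A \emph{kernel} on $X$ is a real symmetric positive semidefinite matrix $K(x,y)$ indexed by $X$.
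\end{mydef}

Sums and entrywise products of kernels are kernels. If $w:X\to[0,\infty)$, then
\[ \min\{w(x),w(y)\}=\int_0^\infty \bm{1}[t<w(x)]\,\bm{1}[t<w(y)]\,dt \]
is also a kernel.

We will add up one kernel for each scale. A far pair receives nothing from the small scales. Whatever it receives from a large scale, a near pair with the same center receives from the scales about $e$ times smaller. The two sums can then be compared term by term, and one term is left over.

Charging each scale for the growth of the balls at that scale, so that the charges telescope, is an idea from random partitions \cite{fakc04,mend07}\footnote{Mendel and Naor \cite{mend07} use it to build a data structure of size $O(n^{1+1/k})$ which ranks the points around every center up to a factor $O(k)$. It is not an embedding into a Hamming or Euclidean space.}. Volumes of balls are used to glue scales together in \cite{krau05}. The constant $2e$ also arises when Naor and Tao \cite{naor12} optimize the choice of radii in the nonlinear Dvoretzky theorem.

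Fix an integer $k\geq 2$ and put $\beta=e^{1/k}$ and $\gamma=1/(4k^2)$. Note that $\beta-(1+\gamma)>1/k$.

\begin{mydef}
Let $v_x(r)=\log|B(x,r)|$. For $j\in\mathbb{Z}$, the \emph{smoothed volume} and the \emph{growth} of $x$ at scale $j$ are
\[ G_j(x)=\frac1\gamma\int_1^{1+\gamma}v_x(\beta^ju)\,du \qquad\text{and}\qquad h_j(x)=G_{j+1}(x)-G_j(x). \]
\end{mydef}

The sequence $G_j(x)$ is nondecreasing. It equals $0$ for very negative $j$, and $\log n$ as soon as $\beta^j$ is at least the diameter. We will use that, for a nondecreasing function $F$ and $\eta\geq0$,
\begin{equation} \label{eq:shift}
\int_a^b\big(F(u+\eta)-F(u)\big)\,du\leq\eta\big(F(b+\eta)-F(a)\big).
\end{equation}

In the next two lemmas, $\eta_0>0$ is a small enough constant depending only on $k$. In their proofs we rescale the metric so that $\beta^j=1$.

\begin{mylem} \label{lem:vol}
If $\eta=d(x,y)/\beta^j\leq\eta_0$, then $G_j(x)\leq G_{j+1}(y)$ and
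\[ |G_j(x)-G_j(y)|\leq\frac\eta\gamma\big(G_{j+1}(y)-G_{j-1}(y)\big). \]
\end{mylem}

\begin{proof}
The interval $[1-\eta,1+\gamma+\eta]$ is contained in $[(1+\gamma)/\beta,\beta]$, where $G_{j-1}(y)\leq v_y\leq G_{j+1}(y)$. By the triangle inequality,
\[ v_y(u-\eta)\leq v_x(u)\leq v_y(u+\eta). \]
Averaging over $u\in[1,1+\gamma]$ gives the first claim and, by (\ref{eq:shift}), the second. \qed
\end{proof}

We now treat a single scale. The factor $\frac12$ in the exponent below is needed for the sharp constant.

\begin{mylem} \label{lem:one}
For each $j$ there is a kernel $S_j$, with entries in $[0,1]$ and ones on the diagonal, such that:
\begin{enumerate}
\item if $d(x,y)>2\beta^{j+1}$, then $S_j(x,y)=0$;
\item if $\eta=d(x,y)/\beta^j\leq\eta_0$, then $S_j(x,y)\geq\exp\big(-\tfrac12(k+1)\eta\,h_j(y)\big)$.
\end{enumerate}
\end{mylem}

\begin{proof}
Fix a Lipschitz function $\psi:\R\to[0,\sqrt k]$ with $\int\psi^2=1$, supported in an interval $[u_0,u_1]\subset(1+\gamma,\beta)$. It exists because $\beta-(1+\gamma)>1/k$, and it depends only on $k$. Define
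\[ p_x(c)=\int\psi(u)^2\,\frac{\bm{1}[c\in B(x,u)]}{|B(x,u)|}\,du, \qquad S_j(x,y)=\sum_{c\in X}\sqrt{p_x(c)p_y(c)} . \]
Each $p_x$ is a probability distribution supported in $B(x,\beta)$. So $S_j$ is the Gram matrix of nonnegative unit vectors, and item 1 holds.

For item 2, the Cauchy--Schwarz inequality, applied for each $c$, gives for every $s\geq0$
\begin{equation} \label{eq:cs}
S_j(x,y)\geq\int\psi(u)\psi(u+s)\,\frac{|B(x,u)\cap B(y,u+s)|}{\sqrt{|B(x,u)|\,|B(y,u+s)|}}\,du .
\end{equation}
Put $h=h_j(y)$, $B_-=B(y,1+\gamma)$ and $B_+=B(y,\beta)$. Then $|B_+|\leq e^h|B_-|$. Since $\eta$ is small, both $B(x,u)$ and $B(y,u)$ lie between $B_-$ and $B_+$ for all $u\in[u_0,u_1]$.

Suppose first that $h\leq1/(4k)$, and take $s=0$. For nonempty sets $B$ and $B'$,
\[ \frac{|B\cap B'|}{\sqrt{|B||B'|}}\geq\frac{2|B\cap B'|}{|B|+|B'|}=1-\frac{|B\bigtriangleup B'|}{|B|+|B'|} . \]
Only points of $B_+\setminus B_-$ can belong to $B(x,u)\bigtriangleup B(y,u)$, and each does so for an interval of values of $u$ of length at most $\eta$. As $\psi^2\leq k$ and $e^h-1\leq h+h^2$,
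\[ S_j(x,y)\geq1-\tfrac12k\eta(e^h-1)\geq1-\tfrac12(k+\tfrac14)\eta h . \]
For small $\eta$ this is at least $\exp(-\frac12(k+1)\eta h)$.

Suppose now that $h>1/(4k)$, and take $s=\eta$. The function $\psi_\eta(u)=\psi(u)\psi(u+\eta)$ is at most $k$, is supported in $[u_0,u_1-\eta]$, and has integral
\[ I=1-\tfrac12\int\big(\psi(u+\eta)-\psi(u)\big)^2du=1-O_k(\eta^2). \]
Since $B(x,u)\subseteq B(y,u+\eta)$, (\ref{eq:cs}) and Jensen's inequality give
\[ -\log S_j(x,y)\leq-\log I+\frac1{2I}\int\psi_\eta(u)\big(v_y(u+\eta)-v_x(u)\big)\,du . \]
The same holds with $x$ and $y$ exchanged. We average the two bounds and regroup the terms as $v_x(u+\eta)-v_x(u)$ and $v_y(u+\eta)-v_y(u)$. Both $v_x$ and $v_y$ increase by at most $h$ on $[u_0,u_1]$, so (\ref{eq:shift}) yields
\[ -\log S_j(x,y)\leq-\log I+\frac{k\eta h}{2I} . \]
Because $h>1/(4k)$, the right side is $(k+O_k(\eta))\eta h/2$, which proves item 2. \qed
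\end{proof}

Next we choose the weight $e^{-W_j}$ of each scale. The obvious rule is to let $W_{j+k}-W_j$ be proportional to $h_j$. But then $W_j(x)$ depends on arbitrarily small scales, where nearby points can look very different. We avoid this by averaging the lags $k$ and $k+1$, which allows $W_j$ to depend on a bounded window of volumes.

\begin{mylem} \label{lem:weights}
There are $M$ and $\alpha_0$, depending only on $k$, with the following property. For $\alpha\geq\alpha_0$ there are functions $W_j:X\to[0,\infty)$ such that the kernels
\[ K_j(x,y)=\min\{e^{-W_j(x)},e^{-W_j(y)}\}\,S_j(x,y) \]
satisfy
\begin{equation} \label{eq:dom}
\sqrt{K_{j-k}(x,y)\,K_{j-k-1}(x,y)}\geq e^{-W_j(y)} \quad\text{whenever}\quad d(x,y)\leq\frac{2\beta^{j+1}}{\alpha}.
\end{equation}
Moreover, $W_j\leq e^{1+3/k}(\log n)/\alpha$ if $\beta^{j-M}$ is at least the diameter of $X$.
\end{mylem}

\begin{proof}
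Consider the polynomials
\[ P(\zeta)=\frac{\zeta^k+\zeta^{k+1}}2, \qquad Q(\zeta)=\frac{1-P(\zeta)}{1-\zeta}=1+\zeta+\cdots+\zeta^{k-1}+\frac{\zeta^k}2 . \]
If $|\zeta|\leq1$ and $P(\zeta)=1$, then $\zeta^k=\zeta^{k+1}=1$, so $\zeta=1$. Since $Q(1)=k+\frac12$, the polynomial $Q$ has no zero in the closed unit disc. Hence the Taylor coefficients of $P/(\zeta Q)$ decay exponentially.

Let $R$ be the Taylor polynomial of degree $L$ of this function, and put $E=\zeta QR-P$ and $M=L+k+1$, so that $\deg E\leq M$. Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients. As $L$ grows, $\|E\|_1$ tends to zero exponentially and $R(1)$ tends to $1/(k+\frac12)$. We fix $L$ such that
\begin{equation} \label{eq:L}
\|E\|_1\leq\frac1{2L^2} \qquad\text{and}\qquad R(1)+\frac{M+2}{L^2}\leq\frac1k .
\end{equation}
We then fix $\alpha_0\geq2$ such that $\eta_1=2\beta^{M+k+2}/\alpha_0$ satisfies $\eta_1\leq\eta_0$ and $\|R\|_1\eta_1/\gamma\leq1/(2L^2)$.

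Let polynomials act on sequences by $(\zeta G)_j=G_{j-1}$. With $\theta=(k+1)\beta^{k+2}/\alpha$, define at every point
\[ W'_j=\theta\,(RG)_j, \qquad W''_j=\frac\theta{L^2}\sum_{l=-1}^MG_{j-l}, \qquad W_j=W'_j+W''_j . \]
Since $(1-\zeta)G=\zeta h$, we have $(1-P)W'=\theta\zeta QRh=\theta(P+E)h$, that is,
\begin{equation} \label{eq:renew}
(PW')_j+\theta(Ph)_j=W'_j-\theta(Eh)_j .
\end{equation}

Let $d(x,y)\leq2\beta^{j+1}/\alpha$ and put $\Gamma=G_{j+1}(y)-G_{j-M-1}(y)$. Then
\begin{equation} \label{eq:slack}
|(Eh)_j(y)|\leq\frac\Gamma{2L^2} \qquad\text{and}\qquad W''_{j-1}(y)=W''_j(y)-\frac{\theta\Gamma}{L^2} .
\end{equation}
For every index $l\geq j-k-1-M$ we have $d(x,y)/\beta^l\leq\eta_1$, so Lemmas \ref{lem:vol} and \ref{lem:one} apply at scale $l$. For $i\in\{j-k,j-k-1\}$ they give
\begin{align*}
|W'_i(x)-W'_i(y)| &\leq\theta\|R\|_1\frac{\eta_1}\gamma\,\Gamma\leq\frac{\theta\Gamma}{2L^2},\\
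\max\{W''_i(x),W''_i(y)\} &\leq W''_{i+1}(y)\leq W''_{j-1}(y),\\
-\log S_i(x,y) &\leq\theta h_i(y).
\end{align*}
The last line uses $d(x,y)/\beta^i\leq2\beta^{k+2}/\alpha$. Adding up,
\[ -\log K_i(x,y)\leq W'_i(y)+\theta h_i(y)+\frac{\theta\Gamma}{2L^2}+W''_{j-1}(y). \]
By (\ref{eq:renew}) and (\ref{eq:slack}), the average of the right side over the two values of $i$ is at most $W'_j(y)+W''_j(y)$. This proves (\ref{eq:dom}).

Taking $x=y$ in (\ref{eq:dom}) gives $W_j\geq(W_{j-k}+W_{j-k-1})/2$. As $W_j=0$ for very negative $j$, all the $W_j$ are nonnegative.

Finally, if $\beta^{j-M}$ is at least the diameter, then every volume appearing in $W_j$ equals $\log n$. By (\ref{eq:L}), $W_j\leq(\theta/k)\log n\leq e^{1+3/k}(\log n)/\alpha$. \qed
\end{proof}

We can now add up the scales.

\begin{myteo} \label{teo:kernel}
For every $\varepsilon>0$ there are $\alpha_0\geq2$ and $C_0$ such that, for $\alpha\geq\alpha_0$, every metric $d$ on $n$ points with aspect ratio $\Phi$ has a kernel $K$, with ones on the diagonal, for which
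\[ K(y,x)-K(y,z)\geq\frac{n^{-(e+\varepsilon)/\alpha}}{C_0\log(2\Phi)} \quad\text{whenever}\quad\alpha\,d(y,x)<d(y,z). \]
If $d$ is translation invariant, then so is $K$.
\end{myteo}

\begin{proof}
Choose $k\geq2$ with $e^{1+3/k}\leq e+\varepsilon$, and rescale $d$ so that its smallest nonzero value is $1$. With the kernels of Lemma \ref{lem:weights}, let
\[ \widetilde K=\sum_{j=-2k-2}^TK_j, \qquad T=\lceil k\log\Phi\rceil+M . \]

Suppose that $\alpha d(y,x)<d(y,z)$, and let $j_0$ be the least integer such that $d(y,z)\leq2\beta^{j_0+1}$. Then $-k-1\leq j_0\leq T$. By item 1 of Lemma \ref{lem:one},
\[ \widetilde K(y,z)\leq\sum_{j=j_0}^Te^{-W_j(y)} . \]
On the other hand, (\ref{eq:dom}) applies to $x$ and $y$ for every $j\geq j_0$. By the inequality of arithmetic and geometric means,
\[ \widetilde K(y,x)\geq\sum_{j=j_0}^{T+1}\frac{K_{j-k}(x,y)+K_{j-k-1}(x,y)}2\geq\sum_{j=j_0}^{T+1}e^{-W_j(y)} . \]
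Thus $\widetilde K(y,x)-\widetilde K(y,z)\geq e^{-W_{T+1}(y)}\geq n^{-(e+\varepsilon)/\alpha}$.

The diagonal entries of $\widetilde K$ are at most $T+2k+3\leq C_0\log(2\Phi)$. Divide $\widetilde K$ by $C_0\log(2\Phi)$ and raise the diagonal entries to $1$. The result $K$ is a kernel, and since $z\neq y$ it satisfies the required inequality. Every step of the construction is invariant under the isometries of $d$, which gives the last claim. \qed
\end{proof}

\section{Embedding Metrics into a Short Hamming Cube} \label{sec:emb}

We first replace the aspect ratio by the number of scales.

\begin{mylem} \label{lem:gaps}
Let $d$ be a metric with $\sigma$ scales. There is a metric $d_1$ on $X$, with aspect ratio at most $(4\alpha)^\sigma$, such that $\alpha d(y,x)<d(y,z)$ implies $\alpha d_1(y,x)<d_1(y,z)$. If $d$ is translation invariant, then so is $d_1$.
\end{mylem}

\begin{proof}
Suppose that $s<s'$ are consecutive nonzero values of $d$ with $s'>2\alpha s$. Call a distance small if it is at most $s$, and multiply all small distances by $s'/(2\alpha s)$.

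A triangle inequality whose left side is not small remains true, since its right side can only grow. So does one with three small terms. In the remaining case the left side stays below $s'$ and the right side is at least $s'$. Thus we obtain a metric. Ratios greater than $\alpha$ remain greater than $\alpha$, and translation invariance is kept.

Repeat this until all ratios of consecutive values are at most $2\alpha$. The ratios coming from within one of the original dyadic intervals have product less than $2$, and there are $\sigma-1$ other ratios. So the aspect ratio is at most $2^\sigma(2\alpha)^{\sigma-1}$. \qed
\end{proof}

\begin{mypro} \label{pro:scales}
A translation invariant metric over $\F_2^m$ has at most $m(2+\log_2m)$ scales.
\end{mypro}

\begin{proof}
Choose a basis $b_1,\ldots,b_m$ in which each $b_i$ has minimum weight outside the span of the previous vectors. These weights are nondecreasing. If $i$ is the last index used by a vector $x\neq0$, then $\omega(b_i)\leq\omega(x)\leq m\,\omega(b_i)$. \qed
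\end{proof}

The upper bound now follows by rounding. In the general case we use random hyperplanes, as in \cite{goem95} and \cite{char02}.

\begin{myteo} \label{teo:upper}
For every $\varepsilon>0$ there are $\alpha_0$ and $C_1$ such that, for $\alpha\geq\alpha_0$, every metric on $n$ points with $\sigma$ scales has an $\alpha$-decoding embedding into $H^N$, where
\[ N\leq C_1(\sigma\log\alpha)^2\,n^{(2e+\varepsilon)/\alpha}\log n . \]
If the metric is translation invariant over $\F_2^m$, the embedding can be chosen linear.
\end{myteo}

\begin{proof}
Apply Theorem \ref{teo:kernel}, with $\varepsilon/2$, to the metric of Lemma \ref{lem:gaps}. We obtain a kernel $K$ with ones on the diagonal such that $K(y,x)-K(y,z)\geq\delta$ whenever $\alpha d(y,x)<d(y,z)$, where
\[ \delta=\frac{n^{-(e+\varepsilon/2)/\alpha}}{4C_0\,\sigma\log\alpha} . \]

We define a random function $\xi:X\to\F_2$. In general, $K$ is the Gram matrix of unit vectors indexed by $X$. Let $\xi(x)$ record on which side of a uniformly random hyperplane through the origin the vector of $x$ lies. Then
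\[ \Pr[\xi(x)\neq\xi(y)]=\frac{\arccos K(x,y)}\pi . \]

In the translation invariant case, the characters of $\F_2^m$ are eigenvectors of $K$, with nonnegative eigenvalues. Hence $K(x,y)=\sum_up_u(-1)^{u\cdot(x+y)}$, where $p_u\geq0$ and $\sum_up_u=K(0,0)=1$. Choose $u$ with probability $p_u$ and let $\xi(x)=u\cdot x$. This function is linear, and
\[ \Pr[\xi(x)\neq\xi(y)]=\frac{1-K(x,y)}2 . \]

In both cases, if $\alpha d(y,x)<d(y,z)$, the variable
\[ \bm{1}[\xi(y)\neq\xi(z)]-\bm{1}[\xi(y)\neq\xi(x)] \]
takes values in $[-1,1]$ and has mean at least $\delta/\pi$. Let the coordinates of $f$ be $N=\lceil7\pi^2\delta^{-2}\log n\rceil$ independent copies of $\xi$. By Hoeffding's inequality, $f$ fails on a given triple with probability at most $\exp(-N\delta^2/(2\pi^2))<n^{-3}$. So some choice of $f$ fails on no triple. \qed
\end{proof}

\begin{myexe} \label{exe:polylog}
Let $n$ be large, let $d$ have aspect ratio at most $n$, and take $\alpha=6\log n/\log\log n$. Since $2e<6$, Theorem \ref{teo:upper} gives an $\alpha$-decoding embedding of length $O(\log^5n)$. Here $\alpha$ is of smaller order than the distortion in Bourgain's theorem.
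\end{myexe}

\section{Finding a Metric with No Shorter Embedding} \label{sec:low}

We now show that the constant $2e$ cannot be lowered. We construct a metric which forces every $\alpha$-decoding embedding to contain a large and almost equilateral set. Such sets need high dimension, by the following known lemma (see \cite{alon03}).

\begin{mylem} \label{lem:rank}
Let $\tau>0$. If $M$ points of $\R^N$ have all their pairwise squared distances in $[(1-\delta)\tau,(1+\delta)\tau]$, then $N+2\geq M/(1+M\delta^2)$.
\end{mylem}

\begin{proof}
Call the points $w_1,\ldots,w_M$. The symmetric matrix with entries $1-\|w_i-w_j\|^2/\tau$ has rank at most $N+2$. Its eigenvalues have sum $M$, and the sum of their squares is at most $M+M^2\delta^2$. Apply the Cauchy--Schwarz inequality to the nonzero eigenvalues. \qed
\end{proof}

The use of Fourier analysis on metrics defined by codes is due to Khot and Naor \cite{khot06}. Here we nest many copies of one BCH code, placed at closely spaced scales, so that their Fourier biases multiply while their minimum distances are kept.

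Let $q$ be a power of $2$ and let $\Tr:\F_q\to\F_2$ be the trace. We need two classical facts.
\begin{enumerate}
\item (BCH bound \cite[Chapter 9]{macw77}.) Any $2t$ or fewer of the vectors $(a,a^3,\ldots,a^{2t-1})$, with distinct nonzero $a\in\F_q$, are linearly independent over $\F_2$.
\item (Weil bound \cite[Theorem 5.38]{lidl97}.) If $F\in\F_q[a]$ has odd degree $D$, then $|\sum_{a\in\F_q}(-1)^{\Tr F(a)}|\leq(D-1)\sqrt q$.
\end{enumerate}

Fix $\alpha\geq1$. Given integers $k\geq2$, $L$ and $g$, put $\beta=e^{1/k}$ and let $b$ be the least integer with $\beta^b>\alpha$. Put
\[ J=L-k^2-b, \qquad c=\frac{eg}{\alpha\beta^3}, \qquad t=\Big\lceil\frac{g+p}2\Big\rceil, \]
where $p$ is the least odd integer with $p\geq c$. As $g$ grows, $c/(t+c)$ tends to $2e/(\alpha\beta^3+3e)$. Since $3e<9$, we can choose first $k$, then $L$ and then $g$ so large that
\begin{equation} \label{eq:par}
J\geq1, \qquad (\beta-1)c\geq L, \qquad g\geq\alpha\beta^2, \qquad \frac JL\cdot\frac c{t+c}>\frac{2e}{\alpha+9} .
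\end{equation}
In particular $c\geq1$. All these parameters depend only on $\alpha$, while $q$ will tend to infinity.

Let $Y=\F_q^{tL}$, divided into $L$ blocks of $t$ coordinates. Let $Y_l$ be the subspace of vectors supported on the first $l$ blocks, with $Y_0=\{0\}$. For $1\leq l\leq L$ and $a\in\F_q$, put
\[ \pi_l(a)=(a^{2tl-1},\ldots,a^5,a^3,a,0,\ldots,0)\in Y_l . \]
The $l$th block of $\pi_l(a)$ is $(a^{2t-1},\ldots,a^3,a)$. We split the field into
\[ A=\{a:\Tr(a^{2tL+1})=0\} \qquad\text{and}\qquad A'=\F_q\setminus A . \]
Note that $0\in A$.

\begin{mydef}
For $x\in Y$, let $\omega(x)$ be the least $r\in[0,\beta^L]$ such that $x=x_1+\cdots+x_L$, where each $x_l$ is a sum of at most $gr/\beta^l$ elements of $\pi_l(A)$. If there is no such $r$, let $\omega(x)=\beta^L$.
\end{mydef}

Adding two representations shows that $\omega(x+y)\leq\omega(x)+\omega(y)$. Also, $\beta/g\leq\omega(x)\leq\beta^L$ for $x\neq0$. So $\omega$ is the weight of a translation invariant metric.

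For $1\leq j\leq L$ we define a random near vector $\bm x_j$ and a random far vector $\bm z_j$. All choices are uniform and independent.
\begin{itemize}
\item The vector $\bm x_j$ is the sum, over $1\leq l\leq L$, of $\lfloor g\beta^{j-1-l}/\alpha\rfloor$ vectors $\pi_l(a)$ with $a\in A$.
\item The vector $\bm z_j$ is the sum of an element of $Y_{j-1}$ and of $p$ vectors $\pi_j(a)$ with $a\in A'$.
\end{itemize}

\begin{mylem} \label{lem:far}
It always holds that $\omega(\bm x_j)\leq\beta^{j-1}/\alpha$ and $\omega(\bm z_j)\geq\beta^j$.
\end{mylem}

\begin{proof}
The first claim follows from the definition. For the second, suppose that $\bm z_j=x_1+\cdots+x_L$ is a representation with $r<\beta^j$. For $l\geq j$, the vector $x_l$ is a sum of fewer than $g$ elements of $\pi_l(A)$.

We show by descending induction that $x_l=0$ for $l>j$. If $x_{l+1},\ldots,x_L$ vanish, the $l$th block of $x_l$ equals that of $\bm z_j$, which is zero. By the BCH bound, every nonzero $a$ occurs an even number of times in $x_l$. Hence all of $x_l$ vanishes.

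It follows that $x_j$ and $\bm z_j$ have the same $j$th block. This is a relation among fewer than $g+p\leq2t$ vectors $(a^{2t-1},\ldots,a)$. Since $p$ is odd, some $a\in A'$ occurs in it an odd number of times, and this $a$ is nonzero. This contradicts the BCH bound. \qed
\end{proof}

The \emph{level} of a nontrivial additive character $\chi$ of $Y$ is the least $i$ such that $\chi$ is nontrivial on $Y_i$. Put $\lambda=8tL/\sqrt q$, and take $q$ so large that $\lambda\leq\frac12$.

\begin{mylem} \label{lem:bias}
Let $\chi$ have level $i$ and let $1\leq j\leq L-k^2$. Then:
\begin{enumerate}
\item $\E\chi(\bm z_j)=0$ if $i<j$, $|\E\chi(\bm z_j)|\leq\lambda^c$ if $i=j$, and $\E\chi(\bm z_j)=1$ if $i>j$;
\item $|\E\chi(\bm x_j)|\leq\lambda^{c(j+1-i)}$ if $i\leq j$, and $|\E\chi(\bm x_j)|\leq\lambda$ if $i=j+1$.
\end{enumerate}
\end{mylem}

\begin{proof}
For $l\geq i$ we have $\chi(\pi_l(a))=(-1)^{\Tr F(a)}$, where $F$ has odd degree at most $2tL-1$. The indicator functions of $A$ and $A'$ are $\frac12\big(1\pm(-1)^{\Tr(a^{2tL+1})}\big)$. By the Weil bound, each of these sets has at least $q/2-tL\sqrt q\geq q/4$ elements, and the sum of $\chi(\pi_l(a))$ over it has absolute value at most $2tL\sqrt q$. So the average of $\chi(\pi_l(a))$ over either set has absolute value at most $\lambda$.

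This gives item 1 for $i=j$, as $p\geq c$. If $i<j$, then $\chi$ has mean zero on $Y_{j-1}$. If $i>j$, then $\chi$ is trivial on $Y_j$.

For item 2, independence gives $|\E\chi(\bm x_j)|\leq\lambda^\kappa$, where
\[ \kappa=\sum_{l=i}^L\Big\lfloor\frac{g\beta^{j-1-l}}\alpha\Big\rfloor . \]
If $i=j+1$, then $\kappa\geq1$ by (\ref{eq:par}). If $i\leq j$, then $L-i\geq k^2$, and
\[ \sum_{u=0}^{k^2}\beta^{-u}\geq\frac{1-e^{-k}}{1-e^{-1/k}}\geq(k+\tfrac12)(1-e^{-k})\geq k . \]
Using the inequality $e^u\geq eu$ and then (\ref{eq:par}), we obtain
\[ \kappa\geq\frac{gk}{\alpha\beta^2}\,e^{(j+1-i)/k}-L\geq\beta c\,(j+1-i)-L\geq c\,(j+1-i) . \]
\qed
\end{proof}

These two lemmas give the main result of the section.

\begin{myteo} \label{teo:lower}
Let $\alpha\geq1$. For every large enough $m$ there is a translation invariant metric over $\F_2^m$, with aspect ratio bounded in terms of $\alpha$ only, such that every $\alpha$-decoding embedding of it into $\R^N$ or $H^N$, linear or not, has
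\[ N\geq2^{2em/(\alpha+9)} . \]
\end{myteo}

\begin{proof}
Let $q=2^s$ with $s=\lfloor m/((t+c)L)\rfloor$. Write $\F_2^m=Y\oplus U$, so that $|U|\geq q^{cL}$. Extend the weight by
\[ \omega(x+u)=\max\{\omega(x),\beta^J\} \qquad\text{for } x\in Y \text{ and } u\in U\setminus\{0\} . \]
This is again the weight of a metric, with aspect ratio at most $g\beta^L$.

Let $f$ be an $\alpha$-decoding embedding into $\R^N$ and put $\rho(x,y)=\|f(x)-f(y)\|^2$. For $x\in Y$, let $D(x)$ be the average of $\rho(y,y+x)$ over $y\in\F_2^m$. By Parseval's identity,
\[ D(x)=\sum_\chi a_\chi(1-\chi(x)), \]
where $\chi$ runs over the nontrivial characters of $Y$ and $a_\chi\geq0$. Let $\mu_i$ be the sum of the $a_\chi$ over the characters of level $i$.

We first show that the $\mu_i$ decay quickly. Let $1\leq j\leq L-k^2$. By Lemma \ref{lem:far}, $D(\bm x_j)<D(\bm z_j)$ always holds. By Lemma \ref{lem:bias},
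\begin{align*}
0<\E D(\bm z_j)-\E D(\bm x_j)&=\sum_\chi a_\chi\big(\E\chi(\bm x_j)-\E\chi(\bm z_j)\big)\\
&\leq\sum_{i\leq j}\lambda^{c(j+1-i)}\mu_i+\lambda^c\mu_j-(1-\lambda)\mu_{j+1},
\end{align*}
since the levels above $j+1$ contribute at most zero. Thus the numbers $\nu_i=\lambda^{-c(i-1)}\mu_i$ satisfy $\nu_{j+1}\leq4(\nu_1+\cdots+\nu_j)$. By induction,
\begin{equation} \label{eq:decay}
\mu_i\leq5^{i-1}\lambda^{c(i-1)}\mu_1 \qquad\text{for } i\leq L-k^2=J+b .
\end{equation}

Next we compare $\bm x_J$ with $\bm z_{J+b}$. By Lemma \ref{lem:bias} and (\ref{eq:decay}),
\[ \E D(\bm z_{J+b})-\E D(\bm x_J)\leq\sum_{i\leq J}\lambda^{c(J+1-i)}\mu_i+2\sum_{J<i\leq J+b}\mu_i\leq\tfrac12\,5^L\lambda^{cJ}\mu_1 . \]
The characters of level $1$ alone give $\E D(\bm x_J)\geq(1-\lambda^{cJ})\mu_1\geq\mu_1/2$. Hence
\begin{equation} \label{eq:gap}
\E D(\bm z_{J+b})-\E D(\bm x_J)\leq\delta\,\E D(\bm x_J), \qquad\text{where } \delta=5^L\lambda^{cJ}.
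\end{equation}

It remains to find the almost equilateral set. To each $y\in\F_2^m$ we attach the interval
\[ I_y=\big[\,\E\rho(y,y+\bm x_J),\ \E\rho(y,y+\bm z_{J+b})\,\big] . \]
Every nonzero $u\in U$ has weight $\beta^J$, and
\[ \alpha\,\omega(\bm x_J)<\beta^J, \qquad \alpha\beta^J<\omega(\bm z_{J+b}). \]
So $\rho(y,y+u)$ lies in the interior of $I_y$. By (\ref{eq:gap}), there is a coset of $U$ on which the average length of $I_y$ is at most $\delta$ times the average of its left endpoint.

For distinct $y$ and $y'$ in this coset, both $I_y$ and $I_{y'}$ contain $\rho(y,y')$. Pairwise intersecting intervals have a common point, which we call $\tau$. No left endpoint exceeds $\tau$, so the average length is at most $\delta\tau$. In particular $\tau>0$. For at least half of the points $y$ of the coset, $I_y$ has length at most $2\delta\tau$. Any two distinct such points satisfy $|\rho(y,y')-\tau|\leq2\delta\tau$.

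By Lemma \ref{lem:rank}, $N+2\geq(2/|U|+4\delta^2)^{-1}$. Both $1/|U|$ and $\delta^2$ are $O_\alpha(q^{-cJ})$. Therefore
\[ \log_2(N+2)\geq cJs-O_\alpha(1)=\frac JL\cdot\frac c{t+c}\,m-O_\alpha(1), \]
and the theorem follows from (\ref{eq:par}). \qed
\end{proof}

The two bounds have the same leading constant.

\begin{mycor} \label{cor:main}
Fix $\varepsilon>0$ and $a>0$. For every large enough $\alpha$, and every $n$ large enough in terms of $\alpha$, each of the following numbers lies between $n^{(2e-\varepsilon)/\alpha}$ and $n^{(2e+\varepsilon)/\alpha}$:
\begin{enumerate}
\item the least $N$ such that every metric on $n$ points with aspect ratio at most $n^a$ has an $\alpha$-decoding embedding into $H^N$;
\item for $n=2^m$, the least $N$ such that every translation invariant metric over $\F_2^m$ has a linear $\alpha$-decoding embedding into $H^N$.
\end{enumerate}
\end{mycor}

\begin{proof}
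In both cases $\sigma$ is polylogarithmic in $n$, in the second by Proposition \ref{pro:scales}. So the upper bounds follow from Theorem \ref{teo:upper} with $\varepsilon/2$. The lower bounds follow from Theorem \ref{teo:lower}. If $n$ is not a power of $2$, take $m=\lfloor\log_2n\rfloor$ and add $n-2^m$ points, each at distance $\beta^L$ from all the others. \qed
\end{proof}

\section{Preserving the Order of All Distances} \label{sec:all}

A decoder compares only distances from the received word. This is what allowed the weights $W_j$ of Section \ref{sec:ker} to vary from point to point. We now show that, for general metrics, almost no dimension can be saved without this freedom. The following notion comes from \cite{alon08}.

\begin{mydef}
A map $f:X\to\R^N$ is an \emph{ordinal embedding with relaxation $\alpha$} if, for all $x,x',y,y'\in X$,
\[ \alpha\,d(x,x')<d(y,y') \quad\Longrightarrow\quad \|f(x)-f(x')\|<\|f(y)-f(y')\| . \]
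\end{mydef}

Expanders are the classical obstruction to Euclidean embeddings \cite{lini95}, and we will use a product of them. There is an integer $\Delta\geq2$ such that, for every $s\geq2$, some $\Delta$-regular multigraph on $s^2$ vertices has a random walk matrix of norm at most $\frac12$ on the functions of mean zero\footnote{Take a fixed power of the Margulis--Gabber--Galil graph \cite[Section 8]{hoor06}.}.

\begin{mylem} \label{lem:product}
Let $b\geq1$ and $M\geq2$ be integers. There are a metric space $Z$, with at most $\Delta^{64\cdot2^b}M$ points and nonzero distances in $[1/(4b+4),2^{b+1}]$, and two random pairs $(x,x')$ and $(y,y')$ of points of $Z$, such that:
\begin{enumerate}
\item $d(x,x')\leq1$ always;
\item $\Pr[d(y,y')<2^{b+2-j}]\leq8^{-j}$ for $1\leq j\leq b+1$, and $\Pr[d(y,y')<1]\leq1/M$;
\item $\E\|f(x)-f(x')\|^2\geq\E\|f(y)-f(y')\|^2$ for every map $f$ into a Euclidean space.
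\end{enumerate}
\end{mylem}

\begin{proof}
For $1\leq j\leq b+1$, put $r_j=2^{b+2-j}$ and $\lambda_j=16^{-j}$. Let $Z_j$ be an expander as above on $\Delta^{8jr_j}$ vertices. Its metric is the graph distance divided by $4j$ and truncated at $2^{b+1}$. Let $P_j$ be the matrix of the random walk of length $4j$. It moves a point by at most $1$ and has norm at most $\lambda_j$ on the functions of mean zero. Two independent uniform points of $Z_j$ are at distance less than $r_j$ with probability at most $\Delta^{-4jr_j}\leq\lambda_j$.

Let $Z_{b+2}$ consist of $M$ points at mutual distance $1$, and let $P_{b+2}$ move to a uniform point. Put $\lambda_{b+2}=0$ and $\lambda_0=1$. Let $Z=Z_1\times\cdots\times Z_{b+2}$, with the maximum of the metrics. The bound on $|Z|$ holds since $\sum_j8jr_j\leq64\cdot2^b$.

Choose $x$ uniformly and obtain $x'$ by one step of $P=P_1\otimes\cdots\otimes P_{b+2}$. This gives item 1.

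Choose $y$ uniformly and, independently, an index $\iota\in\{1,\ldots,b+2\}$ with $\Pr[\iota=j]=\lambda_{j-1}-\lambda_j$. Obtain $y'$ by resampling the coordinates $\iota,\ldots,b+2$ of $y$. Coordinate $j$ is resampled except with probability $\lambda_j$. So $\Pr[d(y,y')<r_j]\leq2\lambda_j\leq8^{-j}$ for $j\leq b+1$. The last coordinate is always resampled, which completes item 2.

For item 3, write $f=\E f+f_1+\cdots+f_{b+2}$, where $f_j$ depends only on the first $j$ coordinates and has mean zero in the $j$th. The spaces of such functions are orthogonal, and $P$ maps the $j$th of them into itself with norm at most $\lambda_j$. Hence
\[ \E\|f(x)-f(x')\|^2\geq2\sum_j(1-\lambda_j)\,\E\|f_j\|^2 . \]
Given $\iota$, the expectation of $\|f(y)-f(y')\|^2$ is $2\sum_{j\geq\iota}\E\|f_j\|^2$. As $\Pr[\iota\leq j]=1-\lambda_j$, the right side above equals $\E\|f(y)-f(y')\|^2$. \qed
\end{proof}

\begin{myteo} \label{teo:all}
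There is a constant $c>0$ such that, for every large enough $n$, some metric on $n$ points with aspect ratio at most $n$ has the following property. Every ordinal embedding of it into $\R^N$ with relaxation $c\log n$ has $N\geq n-n^{3/4}$.
\end{myteo}

\begin{proof}
Let $b$ be the largest integer with $\Delta^{64\cdot2^b}\leq n^{1/100}$. Then $\alpha=2^{b-1}$ is at least $c\log n$ for an absolute constant $c>0$, so it suffices to consider relaxation $\alpha$. Put $M=\lceil n^{2/3}\rceil$ and $T=b+\lceil\log_2M\rceil$.

For $1\leq i\leq T$, take a copy of the space $Z$ of Lemma \ref{lem:product} with its distances multiplied by $2^i$. For large $n$ these copies have at most $n^{0.7}$ points in total. Complete them to $n$ points with a set $U$ whose points are at mutual distance $2^{T+1}$. Put points in different parts at distance $2^{b+T+1}$. No part has larger diameter, so this is a metric. Its aspect ratio is at most $n$ for large $n$.

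Let $f$ have relaxation $\alpha$ and put $\rho(x,y)=\|f(x)-f(y)\|^2$. For integers $i\leq T+1$, define
\[ \tau_i=\min\{\rho(x,y):d(x,y)\geq2^{b+i}\} . \]
This sequence is nondecreasing, and every pair at distance at most $2^i$ has $\rho<\tau_i$. Write $\tau=\tau_{T+1}>0$ and $a_i=\tau_{i+1}-\tau_i$ for $i\leq T$.

Consider the two random pairs in the $i$th copy. The first has $\rho(x,x')<\tau_i$. The second satisfies
\[ \rho(y,y')\geq\tau_{i+1}-\sum_{j=1}^{b+1}a_{i+1-j}\,\bm{1}\big[d(y,y')<2^{b+i+2-j}\big]-\tau\,\bm{1}\big[d(y,y')<2^i\big], \]
because the sum telescopes. Taking expectations, Lemma \ref{lem:product} gives
\begin{equation} \label{eq:rec}
a_i\leq\sum_{j=1}^{b+1}8^{-j}a_{i+1-j}+\frac\tau M \qquad\text{for } 1\leq i\leq T .
\end{equation}

We claim that $a_i\leq\tau(2^{-i}+2/M)$ for all $i\leq T$. This is clear for $i\leq0$. If $i\geq1$ and it holds for all smaller indices, then (\ref{eq:rec}) gives
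\[ \frac78\,a_i\leq\tau\sum_{j\geq2}8^{-j}\Big(2^{j-1-i}+\frac2M\Big)+\frac\tau M=\tau\Big(\frac{2^{-i}}{24}+\frac{29}{28M}\Big), \]
which proves the claim.

For distinct points of $U$, the value of $\rho$ lies between $\tau_{T+1-b}$ and $\tau$. By the claim,
\[ \tau-\tau_{T+1-b}\leq\tau\Big(2^{b-T}+\frac{2b}M\Big)\leq\delta\tau, \qquad\text{where } \delta=\frac{2b+1}M . \]
Lemma \ref{lem:rank} now gives
\[ N+2\geq|U|-|U|^2\delta^2\geq n-n^{0.7}-(2b+1)^2n^{2/3} . \]
Since $b=O(\log\log n)$, the theorem follows. \qed
\end{proof}

By Example \ref{exe:polylog}, this same metric has an $\alpha$-decoding embedding with $\alpha=o(\log n)$ into a Hamming cube of length $O(\log^5n)$.

\section{Future Work}

The following questions remain open:
\begin{itemize}
\item Find the exact exponent for each fixed $\alpha$. Our bounds meet only as $\alpha$ grows, and we have made no attempt to keep $\alpha_0$ small.
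\item Determine the right dependence on $\sigma$ in Theorem \ref{teo:upper}.
\item For constant $\alpha$, the worst case length over $\F_2^m$ is still exponential in $m$. Characterize the families of metrics for which a polynomial length suffices.
\item Replace the random coordinates of Theorem \ref{teo:upper} by explicit ones, so that good codes are mapped to binary codes with fast decoders.
\end{itemize}

\end{document}
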